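# Dissipativity-Based Data-Driven Decentralized Control with a Design Radius of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the subsystems of an unknown discrete-time linear network must share noisy data to compute decentralized stabilizing gains. In the proposed algorithm, each subsystem solves one linear matrix inequality problem on its $r$-hop neighborhood, and the solutions are averaged with exponential weights. The algorithm either reports failure or stabilizes every network consistent with the data. Suppose that a network of $k$ subsystems has a strict dissipativity certificate with margin $\varepsilon\le1$ and scaling spread $\chi$, valid for interconnection uncertainty enlarged by $\pi/2$. Then a radius $r=O(\varepsilon^{-1}\log(k\chi))$ rules out failure. No enlargement is needed if the neighborhood problems are solved exactly. For scalar ports and symmetric coupling, $r=O(\varepsilon^{-1}\log(k/\varepsilon))$ suffices whatever the spread. For small $\varepsilon$ and $k\ge\varepsilon^{-2}$, both radii, capped at $k$, have optimal order among all deterministic rules that must stabilize or report failure.

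## I. Introduction

Power grids and other large interconnected systems are often operated with one controller per subsystem. Their design should be local too, since no single party may hold the data of the whole network. Restricting the information available to each designer is known to cost performance [2], [3]. This raises the question of how much information is needed for stabilization.

Dissipativity theory [4] splits a stability proof into one inequality per subsystem and one global inequality that couples the supply rates. The global inequality can be handled by iterative coordination [5], [6]. For diffusive coupling, it can also be replaced by sufficient conditions on the node degrees [7].

When models are unavailable, the matrix S-lemma [8] turns noisy data into linear matrix inequalities (LMIs) for dissipativity [9]. Sufficient data-driven conditions for networks appear in [10] and, more recently, in [11], [12]. The closest work is that of Nakano et al. [1], where both the subsystems and the interconnection are unknown. Their Theorem 1 characterizes local dissipative state feedback. Their Theorem 2 provides a node-wise sufficient test for the global inequality, and their Algorithm 1 combines the two. We show that this combination is infeasible whenever two subsystems are coupled. To our knowledge, none of these works guarantees that a design from nearby data succeeds whenever a centralized dissipativity-based design succeeds with a margin.

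In this paper, we obtain such a guarantee in the setting of [1] and determine the order of the required radius. The contributions are as follows:

- We derive a node-wise condition under which independently computed neighborhood designs can be averaged into stabilizing gains. It needs neither symmetric coupling nor an inertia constraint (Theorem 1).
- We show that radius $O(\varepsilon^{-1}\log(k\chi))$ suffices if the network has a certificate with margin $\varepsilon\le1$ and spread $\chi$. Using LMIs costs a factor $\pi/2$ in the interconnection uncertainty. On graphs of polynomial growth, the radius is independent of $k$ (Theorem 2).
- For scalar ports and symmetric coupling, we remove the dependence on $\chi$ (Theorem 3).
- For small $\varepsilon$ and $k\ge\varepsilon^{-2}$, we prove matching lower bounds for all deterministic rules that must stabilize or report failure, whether or not they use dissipativity (Theorem 4).

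Several ideas are borrowed. Averaging solutions over overlapping neighborhoods comes from local algorithms for linear programs [13], [14]. Conjugation by exponential weights goes back to Combes and Thomas [15]. The factor $\pi/2$ and its proof are those of the matrix cube theorem [16]. Lower bounds based on large girth and stretched edges are standard in distributed computing [17], [18].

Sections II and III contain the preliminaries and the problem formulation. Section IV develops the algorithm, and Section V treats scalar symmetric coupling. Section VI constructs the networks behind the lower bounds, and Section VII concludes.

## II. Preliminaries

### A. Notation and matrix theory

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\mathrm j$ for the imaginary unit. For a symmetric matrix $\Pi$ with $2\times2$ blocks, let

$$\mathcal Z(\Pi)=\Big\{Z:\begin{bmatrix}I\\Z\end{bmatrix}^\top\Pi\begin{bmatrix}I\\Z\end{bmatrix}\ge0\Big\},$$

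and define $\mathcal Z^+(\Pi)$ by the strict inequality. We write $\Pi\in\mathbf\Pi$ if $\Pi_{22}\le0$, $\Pi_{11}-\Pi_{12}\Pi_{22}^\dagger\Pi_{21}\ge0$ and $\ker\Pi_{22}\subseteq\ker\Pi_{12}$.

**Proposition 1 (Matrix S-lemma [8, Theorems 4.7 and 4.10]).** *Let $\Pi\in\mathbf\Pi$ and let $\Lambda$ be symmetric. If $\Pi$ has a positive eigenvalue, then $\mathcal Z(\Pi)\subseteq\mathcal Z(\Lambda)$ if and only if $\Lambda-\alpha\Pi\ge0$ for some $\alpha\ge0$. If $\Pi_{22}<0$, then $\mathcal Z(\Pi)\subseteq\mathcal Z^+(\Lambda)$ if and only if $\Lambda-\alpha\Pi>0$ for some $\alpha\ge0$.*

### B. Dissipativity theory

Consider the system $x^+=Ax+Bv$, $y=Cx+Dv$. Matrices $F=F^\top$, $G$ and $H=H^\top$ define the form

$$q(\eta,\omega)=\eta^\top F\eta-2\eta^\top G\omega+\omega^\top H\omega .$$

For $P>0$ and $\beta>0$, we use the dissipation inequality

$$\zeta^\top P\zeta-\zeta_+^\top P\zeta_+\ge q(\eta,\omega)+\beta(|\zeta|^2+|\eta|^2)\quad\text{for all }\zeta,\eta,\tag{1}$$

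where $\zeta_+=A^\top\zeta+C^\top\eta$ and $\omega=B^\top\zeta+D^\top\eta$. With $\beta=0$, this is the dual dissipativity LMI of [9] and [1, eq. (21)], for the storage $x^\top P^{-1}x$ and the supply matrix $\left[\begin{smallmatrix}H&G^\top\\G&F\end{smallmatrix}\right]^{-1}$. We take $\beta>0$ to exclude undetectable modes on the unit circle.

**Lemma 1.** *Suppose that (1) holds and that $q(M^\top\omega,\omega)\ge0$ for all $\omega$. Then $I-DM$ is invertible, and the feedback $v=My$ yields an asymptotically stable system.*

*Proof.* If $\eta=M^\top D^\top\eta$, then (1) with $\zeta=0$ gives $0\ge\beta|\eta|^2$. Hence $I-DM$ is invertible. Given $\zeta$, solve $\eta=M^\top(B^\top\zeta+D^\top\eta)$. Then $\zeta_+=A_{\rm cl}^\top\zeta$, where $A_{\rm cl}=A+BM(I-DM)^{-1}C$. Thus (1) gives $P-A_{\rm cl}PA_{\rm cl}^\top>0$. ∎

## III. Problem Formulation

### A. System class

For $i=1,\dots,k$, consider

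$$\begin{bmatrix}x_i^+\\y_i\end{bmatrix}=\underbrace{\begin{bmatrix}A_i&B_{1,i}&B_{2,i}\\C_i&D_{1,i}&D_{2,i}\end{bmatrix}}_{\theta_i}\begin{bmatrix}x_i\\u_i\\v_i\end{bmatrix},\qquad v_i=\sum_{j\in\mathcal N_i}M_{ij}y_j,\tag{2}$$

with state $x_i$, control input $u_i$ and port signals $v_i,y_i\in\mathbb R^{p_i}$. The sets $\mathcal N_i\ni i$ are known, while $\theta_i$ and $\tilde M_i=[M_{ij}]_{j\in\mathcal N_i}$ are unknown. We set $M_{ij}=0$ for $j\notin\mathcal N_i$. The matrix $M=[M_{ij}]$ need not be symmetric, and $M_S$ denotes its principal submatrix on a set $S$ of subsystems.

The undirected network graph joins $i$ to each $j\in\mathcal N_i\setminus\{i\}$. With $d$ the graph distance, define the balls $\mathcal B_a=\{i:d(a,i)\le r\}$ and their largest size $b(r)=\max_a|\mathcal B_a|\le k$.

### B. Data collection and available information

As in [1], subsystem $i$ holds data matrices that satisfy

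$$\begin{bmatrix}X_i^+\\Y_i\end{bmatrix}=\theta_i\operatorname{col}(X_i,U_i,V_i)+W_i,\qquad\tilde V_i=\tilde M_i\tilde Y_i+\Xi_i .$$

**Assumption 1.** The unknown noise satisfies $W_i^\top\in\mathcal Z(\Phi_i)$ and $\Xi_i^\top\in\mathcal Z(\Psi_i)$ for known $\Phi_i,\Psi_i\in\mathbf\Pi$.

With $\bullet$ repeating the left factor, define

$$J_i=\begin{bmatrix}I&\operatorname{col}(X_i^+,Y_i)\\0&-\operatorname{col}(X_i,U_i,V_i)\end{bmatrix}\Phi_i[\bullet]^\top,\qquad\Theta_i=\begin{bmatrix}I&\tilde V_i\\0&-\tilde Y_i\end{bmatrix}\Psi_i[\bullet]^\top .$$

Both matrices belong to $\mathbf\Pi$. The subsystems consistent with the data form the set $\Sigma_i=\{\theta_i:\theta_i^\top\in\mathcal Z(J_i)\}$, and the consistent rows are those with $\tilde M_i^\top\in\mathcal Z(\Theta_i)$ [1].

**Assumption 2.** Each $J_i$ has a positive eigenvalue or satisfies $J_{i,22}<0$. Each $\Theta_i$ satisfies $\Theta_{i,22}<0$.

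Assumption 2 follows from the hypotheses of [1, Theorems 1 and 2]. Put $\Gamma_i=-\Theta_{i,22}$, $\bar M_i=\Theta_{i,12}\Gamma_i^{-1}$ and $Q_i=\Theta_{i,11}+\bar M_i\Gamma_i\bar M_i^\top\ge0$. Completing the square gives

$$\Theta_i[\omega,z]:=\begin{bmatrix}\omega\\z\end{bmatrix}^\top\Theta_i\begin{bmatrix}\omega\\z\end{bmatrix}=|Q_i^{1/2}\omega|^2-|\Gamma_i^{1/2}(z-\bar M_i^\top\omega)|^2.\tag{3}$$

For $\rho\ge1$, let $\mathcal M(\rho)$ be the compact set of matrices $M$ with rows

$$\tilde M_i=\bar M_i+Q_i^{1/2}\Delta_i\Gamma_i^{-1/2},\qquad\|\Delta_i\|\le\rho .$$

Thus $\mathcal M(1)$ consists of the matrices whose rows are consistent with the data. As in [1, Theorem 2], each row ranges over its own set. A network is *consistent* if $M\in\mathcal M(1)$ and $\theta_i\in\Sigma_i$ for all $i$.

### C. Control objective

We seek gains $u_i=K_ix_i$ that make (2) well posed and asymptotically stable. The benchmark is a dissipativity-based design with access to all data.

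**Definition 1.** Let $\varepsilon>0$ and $\bar\varepsilon=1-(1+\varepsilon)^{-2}$. An *$\varepsilon$-certificate of level $\rho$* on a set $S$ of subsystems is a family of tuples $(P_i,L_i,F_i,G_i,H_i,R_i)$, $i\in S$, with $P_i,R_i>0$ and the following properties.

- **(C1)** With $K_i=L_iP_i^{-1}$, the closed-loop subsystem satisfies (1) for all $\theta_i\in\Sigma_i$, with $P_i$, the form $q_i$ of $(F_i,G_i,H_i)$, and a common $\beta_i>0$.
- **(C2)** The form $\omega^\top R_i\omega-q_i(\eta,\omega)$ is positive definite in $(\eta,\omega)$.
- **(C3)** With $F,G,H,R$ block diagonal over $S$, every $M\in\mathcal M(\rho)$ satisfies
$$M_SFM_S^\top-M_SG-G^\top M_S^\top+H>\bar\varepsilon R.$$

The certificate has *spread* $\chi$ if $I\le R_i\le\chi I$ for all $i$. Spread $\infty$ means no restriction. The level is $1$ unless stated otherwise.

Condition (C2) says that $F_i<0$ and $R_i>H_i-G_i^\top F_i^{-1}G_i$. The stability inequality [1, eq. (24a)] is (C3) with right side zero. It describes a matrix ball centered at $G^\top F^{-1}$. The number $\varepsilon$ is a gain margin: $M_S$ stays in this ball when its offset from the center is multiplied by $1+\varepsilon$.

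Every family that satisfies (C1), $F_i\le0$ and that stability inequality on $\mathcal M(1)$ yields a certificate of spread $1$ for some $\varepsilon>0$. To see this, decrease each $F_i$ slightly, take $R$ to be a large multiple of $I$, and rescale.

**Definition 2.** A *design rule of radius $r$* is a deterministic procedure by which each subsystem returns a gain or reports failure, using only data held within distance $r$. The rule is *sound* if, whenever no subsystem fails, the gains stabilize every consistent network. It is *$(\varepsilon,\chi)$-complete at level $\rho$* if no subsystem fails whenever the whole network has an $\varepsilon$-certificate of level $\rho$ and spread $\chi$.

**Problem 1.** Given $\varepsilon$ and $\chi<\infty$, find a sound, $(\varepsilon,\chi)$-complete rule of least radius.

**Problem 2.** Assume that all $p_i=1$, and require soundness only for symmetric $M$. Find a sound, $(\varepsilon,\infty)$-complete rule of least radius.

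## IV. Dissipativity-Based Data-Driven Decentralized Control

We first explain why the node-wise test of [1] must be replaced. Algorithm 1 of [1] requires $F_i\le0$ and an invertible matrix $\left[\begin{smallmatrix}H_i&G_i^\top\\G_i&F_i\end{smallmatrix}\right]$. Through [1, Theorem 2], it also enforces

$$y_i^\top(H_i-\beta_iI)y_i+2v_i^\top G_iy_i+v_i^\top F_iv_i\ge0\quad\text{for all }y\text{ and }v_i=\textstyle\sum_jM_{ij}y_j.\tag{4}$$

**Proposition 2.** *These three requirements imply $M_{ij}=0$ for all $j\ne i$.*

*Proof.* Let $v=M_{ij}y_j$ with $j\neq i$. Setting all other outputs to zero in (4) gives $v^\top F_iv\ge0$, so $F_iv=0$. Now take any $y_i$ and replace $y_j$ by $ty_j$. The left side of (4) is affine in $t$ with slope $2v^\top G_iy_i$, so $G_i^\top v=0$. Thus $\operatorname{col}(0,v)$ lies in the kernel of an invertible matrix, and $v=0$. ∎

The feasibility reported for that algorithm in the simulations of [1] therefore cannot hold in exact arithmetic for the conditions as printed. Proposition 2 does not concern Theorem 1 or Algorithm 2 of [1].

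Our approach has two steps. Each ball computes its own certificate, and the certificates are then merged.

### A. Local controller design

For (C1), we use the LMI of [1, Theorem 1] with a strictness variable $\beta_i>0$ and a multiplier $\alpha_i\ge0$:

$$\begin{bmatrix}P_i-\beta_iI&0&0&0&0&0\\0&-F_i-\beta_iI&0&0&G_i&0\\0&0&-P_i&-L_i^\top&0&0\\0&0&-L_i&0&0&L_i\\0&G_i^\top&0&0&-H_i&0\\0&0&0&L_i^\top&0&P_i\end{bmatrix}-\alpha_i\begin{bmatrix}J_i&0\\0&0\end{bmatrix}\ge0.\tag{5}$$

For (C3), introduce vectors $\omega_i\in\mathbb R^{p_i}$ and $z_i=(z_{ij})_{j\in\mathcal N_i}$ for $i\in S$, where $z_{ij}\in\mathbb R^{p_j}$. Define

$$f(\omega,z)=\sum_{j\in S}\Big[q_j\Big(\sum_{i\in S:\,j\in\mathcal N_i}z_{ij},\ \omega_j\Big)-\bar\varepsilon\,\omega_j^\top R_j\omega_j\Big].$$

The following condition is an LMI in $(F_i,G_i,H_i,R_i)$ and multipliers $\tau_i\ge0$:

$$f(\omega,z)-\sum_{i\in S}\tau_i\Theta_i[\omega_i,z_i]>0\quad\text{for all }(\omega,z)\ne0.\tag{6}$$

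Both (5) and (6) involve only data held in $S$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and consider tuples on $S$ with $P_i,R_i>0$ that satisfy (C2).*

*(a) Condition (C1) holds if and only if (5) holds for some $\alpha_i\ge0$ and $\beta_i>0$.*

*(b) If (6) holds, then (C3) holds at level $1$. If (C3) holds at level $\pi/2$, then (6) holds for some $\tau_i\ge0$.*

*Proof.* (a) We follow [1]. Let $\Lambda$ be the Schur complement of the last block $P_i$ in the first matrix of (5). Then (1) reads $\theta_i^\top\in\mathcal Z(\Lambda)$, and (5) reads $\Lambda-\alpha_iJ_i\ge0$. Hence (5) implies (C1). Conversely, halving $\beta_i$ in (C1) gives $\mathcal Z(J_i)\subseteq\mathcal Z^+(\Lambda)$, and Proposition 1 applies.

(b) For the first claim, substitute $z_i=\tilde M_i^\top\omega_i$ into (6).

For the second, we use the Gaussian argument of [16]. Centered jointly Gaussian vectors $a,b$ satisfy

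$$\mathbb E\,|a||b|\ge\tfrac2\pi\big(\mathbb E|a|^2\,\mathbb E|b|^2\big)^{1/2}.\tag{7}$$

For standard scalars with correlation $t$, this follows from $\mathbb E|ab|=\frac2\pi(\sqrt{1-t^2}+t\arcsin t)$. For nonzero vectors, apply the scalar case termwise after bounding $|a|\ge\sum_l(\mathbb Ea_l^2/\mathbb E|a|^2)^{1/2}|a_l|$, and likewise for $b$.

Suppose that (6) has no solution $\tau\ge0$. Separation from the positive definite cone yields a nonzero covariance matrix. A centered Gaussian pair $(\omega,z)$ with this covariance satisfies $\mathbb Ef(\omega,z)\le0$ and $\mathbb E\Theta_i[\omega_i,z_i]\ge0$ for all $i$. Put

$$a_i=Q_i^{1/2}\omega_i,\qquad w_i=\Gamma_i^{1/2}(z_i-\bar M_i^\top\omega_i),\qquad b_i=\Gamma_i^{-1/2}\nabla_{z_i}f(\omega,z).$$

By (3), $\mathbb E|w_i|^2\le\mathbb E|a_i|^2$. If $\omega$ vanished almost surely, so would $z$. Hence $\omega\ne0$ almost surely.

Let $w_i'=-\frac\pi2|a_i|\,b_i/|b_i|$, with $w_i'=0$ if $b_i=0$. Set $z_i'=\bar M_i^\top\omega_i+\Gamma_i^{-1/2}w_i'$. Since $|w_i'|\le\frac\pi2|a_i|$, each realization has $z_i'=\tilde M_i^\top\omega_i$, $i\in S$, for some $M\in\mathcal M(\pi/2)$. Thus (C3) gives $f(\omega,z')>0$ almost surely. However, $f$ is concave in $z$ because $F_i<0$. Hence (7) and the Cauchy–Schwarz inequality give

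$$\mathbb Ef(\omega,z')\le\mathbb Ef(\omega,z)-\sum_i\mathbb E\Big[\tfrac\pi2|a_i||b_i|+b_i^\top w_i\Big]\le0,$$

a contradiction. ∎

### B. Data-driven decentralized stability condition

Suppose that every ball $\mathcal B_a$ has produced tuples, which we mark with a superscript $a$. Subsystem $i$ then holds one *proposal* for each $a\in\mathcal B_i$. These proposals need not agree. For $\delta>0$ and an integer $r\ge1$, define

$$\phi_{ai}=(1+\delta)^{r-d(a,i)}-1,\qquad K_i=\Big(\sum_{a\in\mathcal B_i}\phi_{ai}^2L_i^a\Big)\Big(\sum_{a\in\mathcal B_i}\phi_{ai}^2P_i^a\Big)^{-1}.\tag{8}$$

**Theorem 1.** *Fix $M\in\mathcal M(1)$. Suppose that the tuples on each ball have $P_i^a,R_i^a>0$ and satisfy (C1). Suppose also that they satisfy the nonstrict versions of (C2) and (C3), for this $M$ and $\varepsilon=2\delta$. If*

$$T_i:=\sum_{a\in\mathcal B_i}(\phi_{ai}^2-1)R_i^a>0\tag{9}$$

*for every $i$, then the gains (8) make (2) well posed and asymptotically stable for all $\theta_i\in\Sigma_i$.*

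*Proof.* Let $\bar q_i=\sum_{a\in\mathcal B_i}\phi_{ai}^2q_i^a$, and define $\bar P_i$ and $\bar L_i$ in the same way.

*Step 1: the weighted sums satisfy (C1).* In (1), we have $\zeta_+^\top P_i\zeta_+=\max_y(2y^\top P_i\zeta_+-y^\top P_iy)$, where

$$P_i\zeta_+=P_i(A_i^\top\zeta+C_i^\top\eta)+L_i^\top(B_{1,i}^\top\zeta+D_{1,i}^\top\eta).$$

Hence (C1) is a family of homogeneous linear inequalities in $(P_i,L_i,F_i,G_i,H_i,\beta_i)$. It is preserved by the weighted sum, since $\phi_{ii}>0$.

*Step 2: each ball defines a contraction.* Fix $a$, write $S=\mathcal B_a$, and drop the superscript. By (C2), there are matrices $E_i,E_i'$ such that

$$q_i(\eta,\omega)=\omega^\top R_i\omega-|E_i\eta+E_i'\omega|^2.$$

With $E,E'$ block diagonal, put $\Omega=(EM_S^\top+E')R^{-1/2}$. Then (C3) gives $\|\Omega\|\le(1+2\delta)^{-1}$.

Let $\omega$ be a vector on the whole network, and put $u=R^{1/2}\omega_S$. Let $\phi$ denote multiplication of the $i$-th block by $\phi_{ai}$. If $d(a,i)<r$, all neighbors of $i$ lie in $S$, so $(M^\top\omega)_i=(M_S^\top\omega_S)_i$. If $d(a,i)=r$, then $\phi_{ai}=0$. Therefore

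$$\sum_{i\in S}\phi_{ai}^2\,q_i\big((M^\top\omega)_i,\omega_i\big)=|\phi u|^2-|\phi\Omega u|^2.\tag{10}$$

*Step 3: the weights almost commute with $\Omega$.* A block $\Omega_{ij}$ vanishes unless $d(a,j)-d(a,i)\in\{-1,0,1\}$. Split $\Omega=\Omega_-+\Omega_0+\Omega_+$ accordingly, and set

$$\Omega(s)=s^{-1}\Omega_-+\Omega_0+s\Omega_+.$$

This is the conjugate of $\Omega$ by the block scalars $s^{r-d(a,i)}$. Hence $\|\Omega(s)\|=\|\Omega\|$ for $|s|=1$. The identities

$$\Omega_++\Omega_-=\frac{\Omega(1)-\Omega(-1)}2,\qquad\Omega_+-\Omega_-=\frac{\Omega(\mathrm j)-\Omega(-\mathrm j)}{2\mathrm j}$$

then show that $\|\Omega_+\pm\Omega_-\|\le\|\Omega\|$. Moreover,

$$\Omega(s)-\Omega=\frac{s-s^{-1}}2(\Omega_+-\Omega_-)+\Big(\frac{s+s^{-1}}2-1\Big)(\Omega_++\Omega_-).$$

For $s=1+\delta$, the two coefficients are nonnegative and sum to $\delta$. Thus $\|\Omega(1+\delta)-\Omega\|\le\delta\|\Omega\|$.

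Since $(\phi+I)\Omega=\Omega(1+\delta)(\phi+I)$, we have

$$\phi\Omega=\Omega\phi+\big(\Omega(1+\delta)-\Omega\big)(\phi+I).$$

Consequently,

$$|\phi\Omega u|\le\frac{1+\delta}{1+2\delta}|\phi u|+\frac{\delta}{1+2\delta}|u|.$$

The right side is a convex combination, so squaring and applying Jensen's inequality yields

$$|\phi u|^2-|\phi\Omega u|^2\ge\frac\delta{1+2\delta}\big(|\phi u|^2-|u|^2\big).\tag{11}$$

*Step 4: summation over the balls.* Summing (10) and (11) over $a$ gives

$$\sum_{i=1}^k\bar q_i\big((M^\top\omega)_i,\omega_i\big)\ge\frac\delta{1+2\delta}\sum_{i=1}^k\omega_i^\top T_i\omega_i\ge0.\tag{12}$$

By Step 1, Lemma 1 applies to the direct sum of the closed-loop subsystems. ∎

Subsystem $i$ can check (9) from its own proposals. The neighborhood problems share no decision variables, and the estimate (11) does not depend on the node degrees.

### C. Control algorithm for Problem 1

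> **Algorithm 1** (parameters $\varepsilon,\chi,r$, with $\delta=\varepsilon/2$)
>
> 1. Each subsystem $a$ collects the data held in $\mathcal B_a$.
> 2. It solves (5), (C2) and (6) on $S=\mathcal B_a$, with $P_i>0$ and $I\le R_i\le\chi I$. It reports failure if these LMIs are infeasible.
> 3. It sends the $i$-th tuple to each $i\in\mathcal B_a$.
> 4. Each subsystem $i$ returns $K_i$ from (8) if (9) holds, and reports failure otherwise.

In the *exact version*, step 2 searches directly for an $\varepsilon$-certificate of spread $\chi$ on $\mathcal B_a$. This problem is semialgebraic and can be solved by quantifier elimination [21], although at a much higher cost.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Both versions of Algorithm 1 are sound rules of radius $2r$. If*

$$(1+\varepsilon/2)^r>1+\sqrt{\chi\,b(r)},\tag{13}$$

*then the exact version is $(\varepsilon,\chi)$-complete at level $1$, and the LMI version is $(\varepsilon,\chi)$-complete at level $\pi/2$. For $\varepsilon\le1$, condition (13) holds whenever*

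$$r\ge\frac5{4\varepsilon}\ln\big(4\chi\,b(r)\big),$$

*and in particular whenever $r\ge\frac5{4\varepsilon}\ln(4\chi k)$.*

*Proof.* Soundness follows from Lemma 2 and Theorem 1.

A certificate on the whole network restricts to one on any set $S$, with the same margin, level and spread. Indeed, test (C3) with $\omega$ supported on $S$. The subsystems outside $S$ contribute the terms $\eta_i^\top F_i\eta_i\le0$, where $\eta=M^\top\omega$, and deleting them preserves the inequality. Hence step 2 is feasible on every ball, by Lemma 2 in the case of the LMI version.

Whichever solutions are returned, (13) gives $T_i\ge(\phi_{ii}^2-\chi b(r))I>0$. The last claim follows from $\ln(1+\varepsilon/2)>2\varepsilon/5$ for $0<\varepsilon\le1$. ∎

*Conservatism of Algorithm 1.* By (12), a successful run produces a certificate with some positive margin on the whole network. Thus, under (13), feasibility of the exact neighborhood problems is necessary for a global $\varepsilon$-certificate of spread $\chi$, and sufficient for a global certificate with some margin. The sets $\Sigma_i$ are never enlarged.

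*Size of the local problems.* If $b(r)\le c\,r^D$ for all $r\ge1$, then $r=O(\varepsilon^{-1}\log(2\chi/\varepsilon))$ suffices for $\varepsilon\le1$, with a constant depending only on $c$ and $D$. For bounded subsystem dimensions, the size of each LMI is then independent of $k$. For example, $r=4$ satisfies (13) on a ring of any length when $\varepsilon=\chi=1$.

## V. Scalar Symmetric Coupling

We now consider Problem 2, which covers the scalar diffusive coupling of [1].

### A. Control algorithm for Problem 2

In a certificate with scalar ports, $F_i<0$, and the diagonal entries of (C3) give $H_i-G_i^2/F_i>0$. We can therefore define

$$t_i=\sqrt{G_i^2-F_iH_i},\qquad c_i=G_i/F_i,\qquad\sigma_i=t_i/|F_i|,$$

so that

$$q_i(\eta,\omega)=t_i\Big(\sigma_i\omega^2-\frac{(\eta-c_i\omega)^2}{\sigma_i}\Big).\tag{14}$$

Each proposal thus describes a sector with center $c_i$ and half-width $\sigma_i$.

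> **Algorithm 2** (parameters $\varepsilon,r$, with $\delta=(\sqrt{1+\varepsilon}-1)/2$)
>
> 1. Run steps 1–3 of Algorithm 1, with $R_i>0$ in place of the spread constraint.
> 2. Each subsystem $i$ divides its $a$-th proposal by $t_i^a$ and resets $R_i^a=\sigma_i^a$.
> 3. It selects a proposal of largest half-width $\sigma_i^*$. Every proposal with $\sigma_i^a\le\delta\sigma_i^*$ is replaced by a copy of this one.
> 4. Run step 4 of Algorithm 1 with the present $\delta$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let all $p_i=1$, and let $0<\varepsilon\le1$. Both versions of Algorithm 2 have radius $2r$ and are sound for symmetric $M$. If*

$$r\ge\frac3\varepsilon\ln\frac{20\,b(r)}\varepsilon,$$

*then the exact version is $(\varepsilon,\infty)$-complete at level $1$, and the LMI version is $(\varepsilon,\infty)$-complete at level $\pi/2$.*

*Proof.* Fix a symmetric $M\in\mathcal M(1)$ and a ball $S$. Let $t,c,\sigma$ be the diagonal matrices of its original proposals, and put $N=\sigma^{-1/2}(M_S-c)\sigma^{-1/2}$. Since $R_i>t_i\sigma_i$, condition (C3) and (14) give

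$$\|t^{1/2}Nt^{-1/2}\|<(1+\varepsilon)^{-1}.$$

The matrix $N$ is symmetric, so its norm equals its spectral radius and obeys the same bound. Equivalently,

$$c-\frac\sigma{1+\varepsilon}<M_S<c+\frac\sigma{1+\varepsilon}.\tag{15}$$

In particular, $|M_{ii}-c_i^a|<\sigma_i^a/(1+\varepsilon)$ for every original proposal at $i$.

Let $c_i^*$ be the center of the selected proposal. If the $a$-th proposal is replaced, then $1+\varepsilon=(1+2\delta)^2$ gives

$$|c_i^a-c_i^*|+\frac{\sigma_i^a}{1+\varepsilon}\le\frac{\sigma_i^*+2\sigma_i^a}{1+\varepsilon}\le\frac{\sigma_i^*}{1+2\delta}.$$

Hence, after all replacements, (15) holds on every ball with $1+2\delta$ in place of $1+\varepsilon$. For the normalized tuples, this is (C3) with margin $2\delta$. The nonstrict version of (C2) follows from (14), and (C1) is preserved by scaling and copying. Theorem 1 proves soundness.

Under the hypothesis of completeness, the neighborhood problems are feasible as in Theorem 2. For $\varepsilon\le1$ we have $\varepsilon/5\le\delta<1$. After step 3, the numbers $R_i^a$ at a given subsystem therefore differ by a factor of at most $5/\varepsilon$. Since $\ln(1+\delta)>\varepsilon/6$, the assumed radius gives $(1+\delta)^r>2\sqrt{5b(r)/\varepsilon}$. Thus $\phi_{ii}^2>5b(r)/\varepsilon$, and (9) holds. ∎

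### B. Relation to the decay rate

For known models, additive quadratic Lyapunov functions give rise to local supply rates [5]. The following quantitative form of this fact relates the margin to the decay rate.

**Proposition 3.** *Suppose that each $\Sigma_i$ is a single system with $D_{2,i}=0$. Let block diagonal $K$ and $P>0$ satisfy $A_{\rm cl}PA_{\rm cl}^\top\le\lambda^2P$ for all $M\in\mathcal M(\rho)$, where $A_{\rm cl}$ is the closed-loop matrix of (2) and $\lambda\ge0$. Then the network has an $\varepsilon$-certificate of level $\rho$ whenever $\lambda(1+\varepsilon)<1$.*

*Proof.* Choose local coordinates in which $P=I$. Write $\hat A=A+B_1K$ and $\hat C=C+D_1K$ for the block diagonal closed-loop matrices, and set

$$e_i(\zeta,\omega)=\mu|\zeta|^2+\kappa|\omega-B_{2,i}^\top\zeta|^2.$$

We have $\hat A^\top\zeta+\hat C^\top M^\top\omega=A_{\rm cl}^\top\zeta+\hat C^\top M^\top(\omega-B_2^\top\zeta)$. Take $\mu<1$ close to $1$ and $\kappa$ large. The Cauchy–Schwarz inequality then gives $0<\nu<(1+\varepsilon)^{-1}$ such that

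$$|\hat A^\top\zeta+\hat C^\top M^\top\omega|^2\le\nu^2\sum_ie_i(\zeta_i,\omega_i)\tag{16}$$

for all $\zeta$, $\omega$ and $M\in\mathcal M(\rho)$. Setting $\omega=0$ shows that $e_i(\zeta,0)-|\hat A_i^\top\zeta|^2$ is positive definite. We may therefore define quadratic forms by

$$q_i(\eta,\omega)=\min_\zeta\big[e_i(\zeta,\omega)-|\hat A_i^\top\zeta+\hat C_i^\top\eta|^2\big],\qquad\omega^\top R_i\omega=\min_\zeta e_i(\zeta,\omega).$$

They satisfy $R_i>0$, $q_i(\eta,\omega)\le\omega^\top R_i\omega$ and $q_i(\eta,B_{2,i}^\top\zeta)\le\mu|\zeta|^2-|\zeta_+|^2$. By (16), the left side of (C3) is at least $(1-\nu^2)R>\bar\varepsilon R$. Subtracting a small multiple of $|\eta|^2+|\omega|^2$ from each $q_i$ gives (C1)–(C3). ∎

For scalar ports and $\lambda<1$, Proposition 3 allows $\varepsilon=1-\lambda$ in Theorem 3. No bound on the Lyapunov matrix $P$ is needed.

## VI. Network Examples and Lower Bounds

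This section shows that the radii above cannot be improved in order.

**Theorem 4.** *There are absolute constants $c_0>0$ and $k_0$ for which the following holds, even if the data are noise-free, $M$ is symmetric, and every subsystem knows the whole graph.*

*(a) Let $\varepsilon\le1/100$ and $k\ge\max\{k_0,\varepsilon^{-2}\}$. Every sound, $(\varepsilon,1)$-complete rule for networks of $k$ subsystems with scalar ports has radius at least $c_0\varepsilon^{-1}\ln k$.*

*(b) Let $1\le\chi\le\infty$. Every sound, $(\varepsilon,\chi)$-complete rule for rings of $k$ subsystems with $p_i=2$ has radius greater than*

$$\min\Big\{\frac{\ln\chi}{6\varepsilon}-1,\ \frac{k-3}2\Big\}.$$

*Proof.* All subsystems below have $B_{1,i}=0$, $D_{1,i}=0$ and $D_{2,i}=0$, and are controllable from $v_i$. We use noise-free data with $\Phi_i$ and $\Psi_i$ of the form $\operatorname{diag}(0,-I)$, with $\operatorname{col}(X_i,U_i,V_i)$ of full row rank, and with $\tilde Y_i=I$. Such data identify the network, so the level plays no role.

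In each case we construct a network that is not asymptotically stable, whatever the gains. For each subsystem $i$, we then change only rows of $M$ far from $i$ and obtain a network with a certificate. A complete rule of small radius cannot fail at $i$ in the modified network, and it sees the same data at $i$ in the original one. Hence it fails nowhere in the original network, which contradicts soundness.

**(a)** *The subsystems.* Consider the lens

$$\mathcal L=\{s\in\mathbb C:|s|^2+\tfrac32|\operatorname{Re}s|<1\}.$$

It is bounded, convex and symmetric about both axes. Let $\psi$ be its Riemann map from the unit disk, with $\psi(0)=0$ and $\psi'(0)>0$. By uniqueness, $\psi$ is odd and has real coefficients. It therefore maps the imaginary diameter onto the segment from $-\mathrm j$ to $\mathrm j$.

Choose $t\in(0,1)$ with $|\psi(\mathrm jt)|>1-\varepsilon$. Let $g(z)$ be a sufficiently long truncation of the series of $\psi(t/z)$. Then $g$ is a real, strictly proper transfer function with finite impulse response, and $g(z)\in\mathcal L$ for $|z|=1$. Moreover, $g(\mathrm j)$ is imaginary, with modulus in $(1-\varepsilon,1)$. Realize $g$ and $-g$ by shift registers.

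For $c=\pm3/4$, define

$$q^c(\eta,\omega)=\tfrac54\omega^2-\tfrac45(\eta-c\omega)^2=\tfrac45(\omega^2+2c\eta\omega-\eta^2).$$

By the definition of $\mathcal L$, its Hermitian extension is negative at $(1,\pm g(z))$ for $|z|=1$. For a state matrix without eigenvalues on the unit circle, the strict Kalman–Yakubovich–Popov lemma [20] equates this frequency inequality with (1) for some symmetric $P$ and $\beta>0$. Setting $\eta=0$ gives $P-APA^\top>0$, so $P>0$ because $A$ is nilpotent. Thus both subsystems satisfy (C1) for either sign of $c$.

*The network.* A *repeater* is a pair of subsystems $g$ and $-g$. Apply the orthogonal matrix $\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ to its two inputs and to its two outputs. In these coordinates it has two ports and the transfer matrix $g\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. We specify $M$ in these coordinates, which preserves symmetry.

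Put $m=1-2\varepsilon$ and $\ell=4\lfloor1/(96\varepsilon)\rfloor$, so that $1/(48\varepsilon)\le\ell\le1/(24\varepsilon)$. A *wire* is a chain of $\ell$ repeaters whose adjacent ports are linked by $\left[\begin{smallmatrix}0&m\\m&0\end{smallmatrix}\right]$. At $z=\mathrm j$, its transmission in either direction is the real number

$$\gamma=g(\mathrm j)^\ell m^{\ell-1}\ge1-3\varepsilon\ell\ge7/8.$$

Let $h=\lfloor\log_{256}k\rfloor-1$, which is positive for large $k_0$. By the Erdős–Sachs theorem [19], there is a $5$-regular graph with girth at least $2h+2$ and at most $16^{h+1}\le\sqrt k$ vertices. Replace each edge by a wire. At each vertex, couple the five end ports through the *junction* matrix $\mathbf 1\mathbf 1^\top/(5\gamma)$. Subsystems are neighbors if their repeaters coincide, are linked, or share a junction. This uses at most $5\ell\sqrt k\le k$ subsystems. Add isolated copies of $g$ to reach $k$.

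At $z=\mathrm j$, input $1$ at every end port produces output $\gamma$ at every end port, and the junctions return input $1$. This gives a nonzero vector $v$ with $v=MC(\mathrm jI-A)^{-1}B_2v$. Then $(\mathrm jI-A)^{-1}B_2v$ is an eigenvector of $A+B_2MC$ with eigenvalue $\mathrm j$. The network is not asymptotically stable.

*The modified networks.* Fix a vertex $o$, and set to zero the junction matrices of all vertices at distance more than $h$ from $o$. Call the resulting matrix $M'$. The remaining vertices induce a tree. We can thus orient all wires so that each remaining junction has at most one incoming wire.

Along each wire, assign $c=3/4,-3/4,\dots,-3/4$ alternately to the repeaters, from tail to head. Give both subsystems of a repeater the form $q^c$, and give isolated subsystems either form. The diagonal matrix $c$ commutes with the change of port coordinates. With $R=\frac54I$, condition (C3) becomes

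$$\|M'-c\|<\frac5{4(1+\varepsilon)}.\tag{17}$$

The right side exceeds $6/5$. In port coordinates, $M'-c$ is block diagonal with three kinds of blocks.

- An unconnected port has norm $3/4$.
- A link has squared norm $\frac9{16}+m^2\le\frac{25}{16}(1-2\varepsilon)<\frac{25}{16}(1+\varepsilon)^{-2}$.
- A junction block is at least $-\frac34I$. By a Schur complement it is less than $\frac65I$, because its five ports satisfy
$$\frac1{5\gamma}\sum_{e=1}^5\frac1{6/5+c_e}\le\frac8{35}\Big(\frac{20}9+\frac{80}{39}\Big)<1.$$

Hence (17) holds. Increase all $R_i$ by the same small amount to make (C2) strict, and rescale. This gives an $\varepsilon$-certificate of spread $1$.

Finally, give the edges of the regular graph length $1$, and place the repeaters at the points $(l-\frac12)/\ell$, $l=1,\dots,\ell$, of each edge. One hop in the network graph covers length at most $1/\ell$. If $o$ is the vertex nearest to subsystem $i$, all changed rows are therefore more than $h\ell$ hops from $i$. For an isolated subsystem, any $o$ will do. The radius must thus exceed $h\ell\ge c_0\varepsilon^{-1}\ln k$.

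**(b)** Take $x_i^+=v_{i,1}$ and $y_i=\operatorname{col}(0,x_i)$. Link port 2 of each subsystem to port 1 of the next by $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Then $M$ is symmetric, and the closed loop $x_{i+1}^+=x_i$ has eigenvalue $1$.

Suppose that the radius $r$ does not exceed the stated bound. Then $2r+3\le k$ and $(1+\varepsilon)^{6r+6}<\chi$. Keep only the links of a path of $2r+3$ subsystems centered at $i$. The rows within distance $r$ of $i$ are unchanged.

Number the path $l=0,\dots,2r+2$ and set $h_l=(1+\varepsilon)^{3l}$, with $h_l=1$ off the path. For small $t>0$, choose $L_l=0$, $G_l=0$ and

$$H_l=h_lI,\quad P_l=(1+t)h_l,\quad R_l=(1+t)h_lI,\quad F_l=-\operatorname{diag}\big(t,(1+2t)h_l\big).$$

In (1) we have $\zeta_+=\eta_2$ and $\omega=\operatorname{col}(\zeta,0)$, so (C1) and (C2) follow by substitution. At $t=0$, condition (C3) reduces to $h_l<(1+\varepsilon)^{-2}h_{l+1}$ along the path, which holds. For small $t>0$, these tuples therefore form an $\varepsilon$-certificate of spread $\chi$. ∎

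Radius $k$ always suffices, since all subsystems of a connected component can then solve the same centralized problem. Hence, for $\varepsilon\le1/100$ and $k\ge\max\{k_0,\varepsilon^{-2}\}$, Theorems 2–4 show that the least radius over all networks of $k$ subsystems is

$$\Theta\big(\min\{k,\ \varepsilon^{-1}\log(k\chi)\}\big)\ \text{ in Problem 1},\qquad\Theta\big(\varepsilon^{-1}\log k\big)\ \text{ in Problem 2}.$$

Part (b) with $\chi=\infty$ also shows that Theorem 3 cannot be extended to vector ports.

## VII. Conclusions

Neighborhood designs computed independently from noisy data can be merged by one weighted average. The resulting rules succeed whenever the whole network has a strict dissipativity certificate with the prescribed margin and spread. Their LMI versions lose a factor $\pi/2$ in the interconnection uncertainty, and no spread bound is needed for scalar symmetric coupling. For small margins and large networks, the radii have optimal order.

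Two questions remain open. Our benchmark lets the rows of $M$ vary independently, so it does not use symmetry to shrink the uncertainty set, and it would be useful to compare with certificates that do. Also, the lower bounds use nondiffusive coupling and apply to rules that must detect failure. Smaller radii may be possible without these features.

## References

[1] T. Nakano, A. Aboudonia, J. Eising, A. Martinelli, F. Dörfler, and J. Lygeros, "Dissipativity-based data-driven decentralized control of interconnected systems," arXiv:2509.14047, 2025.

[2] C. Langbort and J.-C. Delvenne, "Distributed design methods for linear quadratic control and their limitations," *IEEE Trans. Autom. Control*, vol. 55, no. 9, 2010.

[3] F. Farokhi, C. Langbort, and K. H. Johansson, "Optimal structured static state-feedback control design with limited model information for fully-actuated systems," *Automatica*, vol. 49, no. 2, 2013.

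[4] J. C. Willems, "Dissipative dynamical systems part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, no. 5, 1972.

[5] C. Meissen, L. Lessard, M. Arcak, and A. Packard, "Compositional performance certification of interconnected systems using ADMM," *Automatica*, vol. 61, 2015.

[6] I. Jang, E. J. LoCicero, and L. Bridgeman, "Dissipativity-based distributed stability analysis for networks with heterogeneous nonlinear agents," arXiv:2511.13925, 2025.

[7] A. Martinelli, A. Aboudonia, and J. Lygeros, "Interconnection of (Q,S,R)-dissipative systems in discrete time," arXiv:2311.08088, 2023.

[8] H. J. van Waarde, M. K. Camlibel, J. Eising, and H. L. Trentelman, "Quadratic matrix inequalities with applications to data-based control," *SIAM J. Control Optim.*, vol. 61, no. 4, 2023.

[9] H. J. van Waarde, M. K. Camlibel, P. Rapisarda, and H. L. Trentelman, "Data-driven dissipativity analysis: Application of the matrix S-lemma," *IEEE Control Syst. Mag.*, vol. 42, no. 3, 2022.

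[10] T. R. V. Steentjes, M. Lazar, and P. M. J. Van den Hof, "Guaranteed $\mathcal H_\infty$ performance analysis and controller synthesis for interconnected linear systems from noisy input-state data," arXiv:2103.14399, 2021.

[11] S. Welikala, Z. Song, H. Lin, and P. J. Antsaklis, "Model-based and data-driven hierarchical control and topology co-design for robust networked systems," arXiv:2606.11596, 2026.

[12] M. Zaker, A. Mironchenko, A. Nejati, and A. Lavaei, "Data-driven stabilizing controller design for linear infinite networks," arXiv:2606.17509, 2026.

[13] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "The price of being near-sighted," in *Proc. ACM-SIAM SODA*, 2006.

[14] P. Floréen, P. Kaski, T. Musto, and J. Suomela, "Approximating max-min linear programs with local algorithms," in *Proc. IEEE IPDPS*, 2008.

[15] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, vol. 34, 1973.

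[16] A. Ben-Tal, A. Nemirovski, and C. Roos, "Extended matrix cube theorems with applications to μ-theory in control," *Math. Oper. Res.*, vol. 28, no. 3, 2003.

[17] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, no. 1, 1992.

[18] Y.-J. Chang and Z. Li, "The complexity of distributed approximation of packing and covering integer linear programs," in *Proc. ACM PODC*, 2023.

[19] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.

[20] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, no. 1, 1996.

[21] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
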